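\documentclass[11pt]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{natbib}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\ci}{\perp\!\!\!\perp}
\newcommand{\acal}{\mathcal{A}}
\newcommand{\bcal}{\mathcal{B}}
\newcommand{\ccal}{\mathcal{C}}
\newcommand{\dcal}{\mathcal{D}}
\newcommand{\ical}{\mathcal{I}}
\newcommand{\kcal}{\mathcal{K}}
\newcommand{\ncal}{\mathcal{N}}
\newcommand{\spo}{\mathrm{sp}}
\newcommand{\mar}[1]{^{\downarrow #1}}
\newcommand{\ind}{\mathbf{1}}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title[Convexity and uniqueness for bi-directed graph models]
{Convexity and uniqueness in the fitting of bi-directed graph models to categorical data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
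We ask for which bi-directed graphs the discrete marginal independence model can be fitted
after relaxing to inequalities the equations that link its marginal tables. The relaxed
problem is convex. We prove that it gives the maximum likelihood estimate for all positive
tables if and only if the complement of the graph has no induced house, hole, domino or sun.
The same graphs are exactly those whose likelihood has a single stationary point under every
linear model for the univariate logits. If the complement contains a house, a hole or a domino,
the estimate can fail to be unique even for binary variables with unrestricted logits.
\end{abstract}
\maketitle

\section{Introduction}
This paper concerns the global behaviour of the likelihood of discrete bi-directed graph
models. In these models the variables in each disconnected set of the graph split into
independent groups. \citet{lmb} express this by zero constraints on marginal log-linear
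parameters, defined in the margins given by the disconnected sets, and solve the Lagrangian
likelihood equations by the method of \citet{as}. The constraints are not linear in the
probabilities or in their logarithms. Convergence of the algorithm therefore does not, by
itself, show that the maximum has been found.

\begin{table}[b]
\centering
\caption{\it Artificial data on five binary variables. Under the 5-chain model the maximum
likelihood estimate is not unique.}\label{tab.five}
\small
\begin{tabular}{llrrrrrrrr}\hline
 & $X_3$ & $+$ & & & & $-$ & & & \\
$X_1X_2$ & $X_4X_5$ & $++$ & $+-$ & $-+$ & $--$ & $++$ & $+-$ & $-+$ & $--$\\ \hline
$++$ & & 13 & 1 & 1 & 1 & 1 & 1 & 1 & 13\\
$+-$ & & 1 & 13 & 1 & 1 & 1 & 1 & 13 & 1\\
$-+$ & & 1 & 1 & 13 & 1 & 1 & 13 & 1 & 1\\
$--$ & & 1 & 1 & 1 & 13 & 13 & 1 & 1 & 1\\ \hline
\end{tabular}
\end{table}

As an illustration, take the 128 observations of Table~\ref{tab.five} and the 5-chain
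$1\leftrightarrow2\leftrightarrow3\leftrightarrow4\leftrightarrow5$. The uniform distribution
solves the likelihood equations without being a local maximum, and the maximum is attained at
two or more other points. On the other hand, \citet{lmb} fit to U.S. survey data a graph on six
nodes, with four overlapping independencies. We shall see that for this larger model the
equations have just one root, whatever the positive counts. We want to know what, in the graph,
makes the difference.

For Gaussian variables the likelihood can be multimodal already for the 4-chain, which is a
system of two seemingly unrelated regressions \citep{dr04}. For binary variables,
\citet[Section 4]{dr08} asked whether any graph gives more than one local maximum.
\citet{bps} count complex critical points for a related class of marginal independence models.
Uniqueness is elementary when the model is defined by linear constraints on suitable
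conditional probabilities, as for the discrete 4-chain. Further sufficient conditions for
marginal models are given by \citet{ber}. As we recall them, they cover log-linear models on
disjoint margins, and hence the 4-cycle. We claim no novelty for these cases.

Our approach is to ask when the marginal tables need to be consistent at all. If summing a
table over one variable is only required to give \emph{at most} the next smaller table, the
fitting problem becomes convex on the logarithmic scale. It is a geometric program, a tool used
for other multinomial problems by \citet{mj}. We show that nothing is lost by this relaxation
exactly when the complement of the graph has no induced house, hole, domino or sun. This class
is known in graph theory from the work of \citet{bdn}. For these graphs every root $p$ of the
likelihood equations satisfies
\begin{equation}\label{eq.pyth}
l(p)-l(q)\ \ge\ \Big\{\min_i \frac{n(i)}{p(i)}\Big\}\sum_i p(i)\log\frac{p(i)}{q(i)}
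\end{equation}
for all $q$ in the model, where $l$ is the log-likelihood and $n$ the table of counts. The
inequality survives any linear restriction on the univariate logits. For every other graph,
uniqueness of the estimate fails for binary variables with at most one logit fixed.

Section~\ref{sec.mod} fixes the notation and defines the class of graphs, and
Section~\ref{sec.dec} describes their disconnected sets. The convex program and
inequality~\eqref{eq.pyth} are derived in Section~\ref{sec.fit}. Section~\ref{sec.mul} treats
the remaining graphs and ends with the characterization, Proposition~\ref{prop.main}.
Section~\ref{sec.app} contains examples, and Section~\ref{sec.dis} discusses what is left open.

\section{Bi-directed graph models and their likelihood}\label{sec.mod}
Let $G=(V,E)$ be a bi-directed graph with $d$ nodes. A nonempty set $A\subseteq V$ is
\emph{connected} or \emph{disconnected} according to the induced subgraph $G_A$, and $\ccal$ and
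$\dcal$ denote the two classes of sets. The set $\spo(A)$ consists of $A$ and all its
neighbours. We write $134$ for $\{1,3,4\}$, and so on.

Each variable $X_v$ takes values in a finite set $\ical_v$ with at least two elements, and
$\ical_A=\times_{v\in A}\ical_v$. A \emph{table} on $A$ is a real function $a$ on $\ical_A$.
Its margin on $B\subseteq A$ is $a\mar{B}$, so that $a\mar{\emptyset}$ is its total. For a joint
distribution we write $p_A=p\mar{A}$. Products and inequalities between tables are meant cell
by cell. The model $\bcal(G)$ is the set of strictly positive distributions such that
$$
p_D=p_{C_1}\cdots p_{C_r}\quad\text{for every } D\in\dcal
\text{ with connected components } C_1,\dots,C_r .
$$

Let $\eta^M$ be the highest order log-linear parameter of $p_M$. In particular $\eta^v$ is the
vector of baseline logits of $X_v$. The map $p\mapsto(\eta^M,\ \emptyset\ne M\subseteq V)$ is a
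diffeomorphism of the open probability simplex $\Delta$ onto an open set \citep{br}, and
$\bcal(G)$ is defined by $\eta^D=0$ for $D\in\dcal$ \citep[Proposition 3]{lmb}. For a nonempty
affine subspace $L$ we also consider
$$
\bcal(G,L)=\{p\in\bcal(G): (\eta^v, v\in V)\in L\}.
$$
This covers, for instance, known or homogeneous univariate margins, as well as $\bcal(G)$
itself. Each $\bcal(G,L)$ is a smooth closed submanifold of $\Delta$. It is nonempty because it
contains a product distribution.

For a nonnegative table $n$ on $V$, not necessarily of integers, the log-likelihood is
$l(p)=\sum_i n(i)\log p(i)$. A \emph{root} is a stationary point of $l$ on the model, that is, a
solution of the Lagrangian equations. If $n$ is positive in every cell, $l$ tends to $-\infty$
at the boundary of $\Delta$, so a maximum likelihood estimate exists and is a root. The
following lemma is the analogue of a classical fact about unique nearest points in Euclidean
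space.

\begin{lemma}\label{lem.root}
If the maximum likelihood estimate in $\bcal(G,L)$ is unique for every positive table, then
every positive table has only one root.
\end{lemma}
\begin{proof}
Scale $n$ to lie in $\Delta$, and let $R$ be the set of pairs $(p,n)$ such that $p$ is a root
for $n$. This means that $n-p$ is orthogonal to the model at $p$, for the inner product
$\sum_i f(i)g(i)/p(i)$ on tables with total zero. Thus $R$ is an open part of a normal bundle,
and is a manifold of the same dimension as $\Delta$.

When $n$ ranges over a compact subset of $\Delta$, the estimates $\hat p(n)$ stay in a compact
subset of the model. Being unique, they depend continuously on $n$. The image of the injective
map $n\mapsto(\hat p(n),n)$ is therefore closed in $R$, and it is open by invariance of domain.
Any $(p,n)\in R$ is joined by a segment in $R$ to $(p,p)$, which is in the image. Hence
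$p=\hat p(n)$.
\end{proof}

The \emph{complement} $\bar G$ joins two nodes when they are not adjacent in $G$, so its edges
are the pairwise independencies. A \emph{hole} is a chordless cycle with at least five nodes. A
\emph{house} is a 4-cycle and a triangle sharing an edge, and is the complement of the 5-chain.
A \emph{domino} is two 4-cycles sharing an edge. A \emph{sun} has pairwise adjacent nodes
$u_1,\dots,u_k$, $k\ge3$, and further nodes $w_1,\dots,w_k$, where $w_j$ is adjacent only to
$u_j$ and $u_{j+1}$, with indices modulo $k$.

\begin{defn}
A bi-directed graph $G$ is \emph{admissible} if no induced subgraph of $\bar G$ is a house, a
hole, a domino or a sun.
\end{defn}

Induced subgraphs of an admissible graph are admissible. The property can be tested in
polynomial time \citep{np}.

\section{Decomposability of the disconnected sets}\label{sec.dec}
A set $A$ is \emph{dominating} if $\spo(A)=V$. Let $\kcal(G)$ be the class of subsets of $V$
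that are not both connected and dominating. Any superset of a connected dominating set is again
connected and dominating. Any other connected set can be made disconnected by adding a node.
Hence $\kcal(G)$ consists of the empty set and all subsets of disconnected sets.

The next result is essentially due to \citet{bdn}, who state it in terms of the square of
$\bar G$. We give a direct proof of the form we need. Its first step is the usual argument for
dominating cliques; see \citet{bt}.

\begin{prop}\label{prop.dec}
If $G$ is admissible, then $\kcal(G)$ is the class of complete sets of a chordal graph
$\Gamma$, whose nodes are the $v$ with $\spo(v)\ne V$.
\end{prop}
\begin{proof}
Join $u$ and $v$ in $\Gamma$ if $\{u,v\}\in\kcal(G)$. Equivalently, their distance in $\bar G$
is at most two.

First, to identify $\kcal(G)$ with the complete sets of $\Gamma$, we show that a minimal
connected dominating set $A$ has at most two nodes. Suppose $|A|\ge3$. If $v\in A$ and
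$A\setminus v$ is connected, then $A\setminus v$ is not dominating, so there is a node
$v'\notin A$ whose only neighbour in $A$ is $v$.

If $A$ is not complete in $G$, take $u,v$ at maximal distance in $G_A$. Both $A\setminus u$ and
$A\setminus v$ are connected. The nodes $u',v'$ and a shortest path from $u$ to $v$ in $G_A$
induce a chain or a cycle with at least five nodes. So $G$ has an induced 5-chain or 5-cycle,
and $\bar G$ has a house or a hole. If $A$ is complete, take three of its nodes $u,v,w$. If
$u',v',w'$ span one or two edges, the six nodes contain an induced 5-chain or 5-cycle,
respectively. If they span no edge or three edges, the six nodes induce in $\bar G$ a sun or a
hole, respectively. All these cases are excluded.

Second, we show that $\Gamma$ is chordal. Call a cycle of $\bar G$ \emph{thin} if it has at
least five nodes and no two consecutive nodes are both ends of chords. Suppose that
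$v_1,\dots,v_k$, $k\ge4$, is a chordless cycle of $\Gamma$. Whenever $v_j,v_{j+1}$ are not
adjacent in $\bar G$, insert between them a common neighbour in $\bar G$. This node is neither
equal nor adjacent to another $v_h$, since $v_h$ would then be joined in $\Gamma$ to both $v_j$
and $v_{j+1}$. We obtain a cycle of $\bar G$ whose chords join only inserted nodes. It has at
least five nodes, because $v_1$ and $v_3$ are at distance more than two. So it is thin.

Let $Y$ be a shortest thin cycle, and let $U$ be the set of ends of its chords. From now on
adjacency refers to $\bar G$. As there are no holes, $|U|\ge2$. For $u\in U$, the neighbours of
$u$ cut the path $Y\setminus u$ into at least two segments. Each segment has at most two edges,
since otherwise it would form with $u$ a shorter thin cycle.

Suppose that another node of $U$ is not adjacent to $u$. It is then the midpoint of a segment.
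The ends of this segment are not in $U$ but are adjacent to $u$, so they are next to $u$ on
$Y$. This gives $Y$ only four nodes. Hence $U$ is complete. It follows that an arc of $Y$
between successive nodes of $U$ has two edges if it does not end at $u$, and two or three edges
if it does. If $|U|=2$, then $Y$ induces a house or a domino. If $|U|\ge3$, varying $u$ shows
that every arc has two edges, and $Y$ induces a sun. This is a contradiction.
\end{proof}

Chordal graphs allow tables to be combined. We use the following result of \citet{vor}; see
also \citet{lau}.

\begin{lemma}\label{lem.vor}
For each maximal complete set $K$ of a chordal graph with node set $C$, let $r_K$ be a
nonnegative table on $K$. Suppose that any two of these tables have the same margin on the
intersection of their sets, and in particular the same total. Then there is a nonnegative table
$r$ on $C$ with $r\mar{K}=r_K$ for all $K$.
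\end{lemma}

\section{Maximum likelihood estimation for admissible graphs}\label{sec.fit}
We now introduce the relaxation, and then use it to study the roots.

\subsection{The convex program}
Let $a=(a_C, C\in\ccal)$ be a family of positive tables. For a set $A$ with connected
components $C_1,\dots,C_r$ put $a_A=a_{C_1}\cdots a_{C_r}$, and put $a_\emptyset=1$.

\begin{defn}
The family $a$ is \emph{subconsistent} if
\begin{equation}\label{eq.sub}
a_C\mar{C\setminus v}\le a_{C\setminus v}\quad\text{for all } v\in C\in\ccal .
\end{equation}
\end{defn}

The margins of any $p\in\bcal(G)$ satisfy \eqref{eq.sub} with equality. Multiplying
\eqref{eq.sub} by the tables of the other components, and iterating, gives
\begin{equation}\label{eq.sub2}
a_A\mar{B}\le a_B\quad\text{for all } B\subseteq A\subseteq V .
\end{equation}
The main step is to show that the missing probability can be added without disturbing any
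independence.

\begin{prop}\label{prop.fill}
Let $G$ be admissible and let $a$ be subconsistent. Then there is a distribution
$p\in\bcal(G)$ with $p\ge a_V$ and with $p_v\ge a_v$ for every $v\in V$.
\end{prop}
\begin{proof}
List the distinct sets $\spo(C)$, $C\in\ccal$, as $W_1,\dots,W_s$, in order of non-decreasing
size. Say that a connected set $C$ has \emph{level} $j$ if $\spo(C)=W_j$. If $C$ has level $j$
and $A$ is connected with $\spo(A)\subseteq W_j$, then $A\cup C$ is connected and has level
$j$. So there is a largest connected set $H_j$ of level $j$, and it contains every connected
$A$ with $\spo(A)\subseteq W_j$.

Let $\acal_j$ be the class of sets whose components all have level at most $j$. It is closed
under taking subsets, and $\acal_0=\{\emptyset\}$. By induction on $j$ we construct probability
tables $p_A$, $A\in\acal_j$, such that
\begin{itemize}
\item[(i)] $p_A$ is the product of the tables of the components of $A$, and $p_A\mar{B}=p_B$
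for $B\subseteq A$;
\item[(ii)] $p_{H_h}\ge a_{H_h}$ for $h\le j$, and $p_v\ge a_v$ for $\{v\}\in\acal_j$.
\end{itemize}

Suppose this is done for $j-1$, and write $H=H_j$ and $W=W_j$. Each component of a set
$A\subseteq H$ has level at most $j$. A component of level $j$ dominates $W$, and so is the
whole of $A$. Thus the subsets of $H$ outside $\acal_{j-1}$ are the connected sets of level
$j$, and the subsets of $H$ in $\acal_{j-1}$ are those in $\kcal(G_W)$. By
Proposition~\ref{prop.dec} applied to $G_W$, the latter are the complete sets of a chordal
graph, since an induced subgraph of a chordal graph is chordal. Add to this graph, as isolated
nodes, the $v\in H$ of level $j$. For each of them choose a probability table $p_v\ge a_v$,
which is possible because $a_v$ has total at most one.

We claim that $p_K\ge a_K$ for every maximal complete set $K$ of the resulting graph on $H$.
This is clear for the added nodes. Otherwise let $C$ be a component of $K$, of level $h<j$.
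Then $C\subseteq H_h\subseteq H$, and $K\setminus C$ is disjoint from $\spo(C)=\spo(H_h)$. The
components of $K\cup H_h$ are therefore $H_h$ and the other components of $K$, so that
$K\cup H_h\in\acal_{j-1}$. By maximality $C=H_h$. The claim follows from (i) and (ii).

By the claim and \eqref{eq.sub2}, the tables
$$
r_K=p_K-a_H\mar{K}
$$
are nonnegative. They have the same total, and by (i) they agree on intersections. Take $r$
from Lemma~\ref{lem.vor} and set $p_H=a_H+r$. This probability table satisfies $p_H\ge a_H$. It
has the chosen margins $p_v$, and it has margin $p_A$ for every $A\subseteq H$ in
$\acal_{j-1}$. Define $p_C=p_H\mar{C}$ for the connected sets of level $j$, and extend to
$\acal_j$ by products. The identity $p_A\mar{B}=p_B$ holds for connected $A$ by construction,
and then for all $A\in\acal_j$ by summing within each component. This completes the induction.

Finally $V\in\acal_s$, and every component of $V$ is one of the sets $H_j$. So $p=p_V$
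satisfies $p\ge a_V>0$, and it lies in $\bcal(G)$ by (i).
\end{proof}

For a positive table $n$, consider the problem
\begin{equation}\label{eq.gp}
\text{maximize}\quad\sum_i n(i)\log a_V(i)\quad\text{over all subconsistent families } a .
\end{equation}
In the variables $\log a_C(i_C)$ the objective is linear, and each constraint bounds the
logarithm of a sum of exponentials by a linear function. So \eqref{eq.gp} is a convex program
\citep[Section 4.5]{bv}. It has at most $2^d|\ical_V|\le|\ical_V|^2$ variables, and at most $d$
times as many constraints.

A solution exists for every graph. Indeed $a_V\mar{C}\le a_C\le1$, so the feasible families on
which the objective is at least a given value form a compact set. The optimal value is always
an upper bound for $l$ on $\bcal(G)$.

\begin{prop}\label{prop.gp}
If $G$ is admissible and $n$ is positive, then for every solution $a$ of \eqref{eq.gp} the
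table $a_V$ belongs to $\bcal(G)$ and is a maximum likelihood estimate.
\end{prop}
\begin{proof}
Take $p\ge a_V$ from Proposition~\ref{prop.fill}. Its margins are feasible and $n$ is positive,
so optimality forces $p=a_V$. The margins of every other member of $\bcal(G)$ are also
feasible, so $p$ maximizes $l$.
\end{proof}

\begin{example}
For the 4-chain the sets $H_j$ are $1$, $4$, $12$, $34$ and $1234$. The first four steps give
tables $p_{12}\ge a_{12}$ and $p_{34}\ge a_{34}$. The last step combines the remainders
$p_{12}p_4-a_V\mar{124}$ and $p_1p_{34}-a_V\mar{134}$ along their common margin on $14$. For
the 5-chain the last step would involve the margins $1345$, $1245$ and $1235$. These contain
all three pairs of $234$ but not the triple, and Lemma~\ref{lem.vor} does not apply.
\end{example}

\subsection{The roots of the likelihood equations}
A convex formulation does not by itself exclude other stationary points in the original
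problem. To exclude them we apply Proposition~\ref{prop.fill} to geometric means.

\begin{prop}\label{prop.root}
Let $G$ be admissible, let $n$ be a nonnegative table, and let $p$ be a root in $\bcal(G,L)$.
Then \eqref{eq.pyth} holds for every $q\in\bcal(G,L)$. In particular every root is a global
maximum, and a positive table has exactly one root.
\end{prop}
\begin{proof}
For $0<\tau<1$ and $A\subseteq V$ put $g_A=p_A^{1-\tau}q_A^{\tau}$. These tables factorize over
components, and H\"older's inequality gives $g_A\mar{B}\le g_B$. Let $a_C=g_C$ if $|C|\ge2$,
and let $a_v$ be $g_v$ divided by its total. Then $a_v\ge g_v$ and $a_v$ has total one, so $a$
is subconsistent.

Proposition~\ref{prop.fill} gives $p^{(\tau)}\in\bcal(G)$ with $p^{(\tau)}\ge g_V$ and
$p^{(\tau)}_v\ge a_v$. The last inequality is between probability tables, so it is an equality.
The logits of $p^{(\tau)}$ are therefore $(1-\tau)\eta^v(p)+\tau\eta^v(q)$, and
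$p^{(\tau)}\in\bcal(G,L)$.

Put $I=\sum_i p(i)\log\{p(i)/q(i)\}$. The table $p^{(\tau)}-g_V$ is nonnegative, and its total
is $1-g_V\mar{\emptyset}=\tau I+o(\tau)$. As $g_V-p=O(\tau)$, we get $p^{(\tau)}-p=O(\tau)$.
Since $p$ is stationary on the model, $l(p^{(\tau)})-l(p)=o(\tau)$. On the other hand,
$\log x\ge1-1/x$ gives
\begin{align*}
l(p^{(\tau)})-l(p)
&=\tau\{l(q)-l(p)\}+\sum_i n(i)\log\frac{p^{(\tau)}(i)}{g_V(i)}\\
&\ge\tau\{l(q)-l(p)\}+\Big\{\min_i\frac{n(i)}{p^{(\tau)}(i)}\Big\}\{\tau I+o(\tau)\}.
\end{align*}
Dividing by $\tau$ and letting $\tau\to0$ proves \eqref{eq.pyth}. The last statement follows
because $I>0$ for $q\ne p$.
\end{proof}

For a log-linear model, $l(\hat p)-l(q)$ equals the sample size times the Kullback--Leibler
divergence $I$. Inequality \eqref{eq.pyth} keeps one half of this identity, up to the smallest
ratio of an observed to a fitted count.

\section{Graphs with several maxima}\label{sec.mul}
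In the constructions of this section the variables are binary, with values $x_v=\pm1$. Let
$\chi_A=\prod_{v\in A}x_v$, and let $\mathrm E$ denote the average over all cells. The
coefficients of a function $f$ in this orthonormal basis are $\hat f(A)=\mathrm E(f\chi_A)$.

Write $p=2^{-d}\sum_A\mu_A\chi_A$. Independence of groups of binary variables is equivalent to
the factorization of all their mixed moments. So $\bcal(G)$ is defined by
$\mu_D=\mu_{C_1}\cdots\mu_{C_r}$ for $D\in\dcal$, and the $\mu_C$, $C\in\ccal$, are free
coordinates near the uniform distribution. This is the parameterization of \citet{dr08} in a
different coding. The restriction $\eta^w=0$ on a single logit is $\mu_w=0$.

Let $\ncal=\dcal$ for the model $\bcal(G)$, and $\ncal=\dcal\cup\{\{w\}\}$ for its submodel
$\eta^w=0$. We call a pair of functions $(\phi,s)$ a \emph{witness} if $\phi$ is nonnegative
and lies in the span of $1$ and the $\chi_A$, $A\in\ncal$, if $s$ is orthogonal to this span,
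and if
\begin{equation}\label{eq.q}
Q=\sum_{(C,C')}\hat\phi(C\cup C')\,\hat s(C)\,\hat s(C')-\mathrm E(\phi s^2)>0 .
\end{equation}
The sum is over ordered pairs of disjoint connected sets with no edge between them. A witness
for an induced subgraph of $G$ is also a witness for $G$.

\begin{lemma}\label{lem.wit}
If a model has a witness, then its maximum likelihood estimate is not unique for some positive
table.
\end{lemma}
\begin{proof}
Take $n=\phi+\delta$ with $\delta>0$. The tangent space at the uniform distribution is spanned
by the $\chi_C$, $C\in\ccal\setminus\ncal$. These are orthogonal to $n$, so the uniform
distribution is a root. Along the curve $\mu_C=\tau\hat s(C)$, $C\in\ccal$, we have
$$
2^dp=1+\tau s+\frac{\tau^2}{2}\sum_{(C,C')}\hat s(C)\hat s(C')\chi_{C\cup C'}+O(\tau^3).
$$
The second derivative of $l$ at $\tau=0$ is $2^d\{Q-\delta\,\mathrm E(s^2)\}$, which is
positive for small $\delta$. So this root is not a maximum, and Lemma~\ref{lem.root} gives the
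result.
\end{proof}

\subsection{Houses, holes and dominoes}
We begin with the house, that is, with $G$ equal to the 5-chain.

\begin{example}\label{ex.five}
The counts of Table~\ref{tab.five} are $\phi=4+3(\chi_{134}+\chi_{235}+\chi_{1245})$, and the
three sets are disconnected. For $s=2\chi_{12}+2\chi_{45}-3\chi_{234}$ we have
$s^2=17+8\chi_{1245}-12\chi_{134}-12\chi_{235}$. Thus $Q=24-20=4$, and $(\phi,s)$ is a witness.

Here non-uniqueness can be seen directly. The data and the model are invariant under the sign
changes that preserve $\chi_{134}$ and $\chi_{235}$. A unique estimate would also be invariant,
so its moments would vanish outside $\emptyset,134,235,1245$. All its moments on connected sets
would be zero and it would be uniform, contrary to $Q>0$.
\end{example}

The other witnesses are built from the cycle inequalities of \citet{bm}.

\begin{prop}\label{prop.hhd}
If $\bar G$ has an induced house, hole or domino, then the maximum likelihood estimate in the
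binary model $\bcal(G)$ is not unique for some positive table.
\end{prop}
\begin{proof}
By Lemma~\ref{lem.wit} and Example~\ref{ex.five}, it suffices to find a witness when $\bar G$
is a hole or a domino. In each case we give disconnected sets $D_1,\dots,D_m$ such that
$\prod_j\chi_{D_j}=1$, while no nonempty proper subproduct is constant. The set $D_1$ will have
two components, $C$ and $C'$.

Put $y_1=-\chi_{D_1}$ and $y_j=\chi_{D_j}$ for $j>1$. Over the cells, $y$ is uniformly
distributed on the sign vectors with product $-1$. Hence $\phi=\sum_j(1-y_j)-2$ is nonnegative,
and it vanishes on the set $Z_j$ of cells where only $y_j$ equals $-1$. For numbers $h_j$ with
$h_1=2$ and $\sum_jh_j=2$, let
$$
s=2^{m-1}\chi_C\sum_jh_j\ind_{Z_j}.
$$
Then $\phi s=0$. For $J\subseteq\{1,\dots,m\}$ let $C_J$ be the symmetric difference of $C$ and
the $D_j$, $j\in J$. The coefficients of $s$ vanish outside these sets, and
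$$
\hat s(C_J)=\pm\Big(2-2\sum_{j\in J}h_j\Big),
$$
with the minus sign when $1\in J$. In particular $\hat s(C)=\hat s(C')=2$, and $D_1$
contributes $8$ to \eqref{eq.q}. We therefore have a witness, with $Q=8$, provided that
\begin{itemize}
\item[(i)] no $C_J$ is empty, and $\sum_{j\in J}h_j=1$ whenever $C_J$ is disconnected;
\item[(ii)] each $D_j$, $j>1$, has a component that is not among the $C_J$.
\end{itemize}

Let $\bar G$ be the hole $1,2,\dots,k$. The disconnected sets of $G$ are the sets of two or
three cyclically consecutive nodes. Take $m=k-1$, $D_1=\{k,1,2\}$, $D_2=\{1,2,3\}$,
$D_j=\{j,j+1\}$ for $3\le j\le m$, and $C=\{1\}$. Each $C_J$ consists of node $1$ and an even
subset of $\{3,\dots,k\}$, or of node $2$ and an odd subset. The only disconnected ones are
$C_{\{2\}}=\{2,3\}$ and $C_{\{m\}}=\{k-1,k,1\}$. As $m\ge4$, we may take $h_1=2$, $h_2=h_m=1$,
$h_3=-2$ and the other $h_j$ zero, which gives (i). For $j>1$ the set $D_j$ has the component
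$\{j\}$, which gives (ii).

Let $\bar G$ be the domino with edges $12,23,45,56,14,25,36$. Take $D_1=1245$, $D_2=123$,
$D_3=36$, $D_4=456$ and $C=15$. The sets $C_J$ are
$$
15,\quad 24,\quad 235,\quad 1356,\quad 146,\quad 134,\quad 2346,\quad 256 .
$$
Only $C_{\{2\}}=235$ and $C_{\{1,4\}}=256$ are disconnected, so $h=(2,1,0,-1)$ gives (i). Each
of $D_2,D_3,D_4$ has a component with one node, which gives (ii).
\end{proof}

\subsection{Suns}
A sun needs one more constraint. This can be a fixed logit, or it can come from the graph. To
\emph{double} a node of $G$ is to replace it by two non-adjacent nodes, each with the
neighbours of the original one.

\begin{prop}\label{prop.sun}
Suppose that $\bar G$ has an induced sun with nodes $u_j,w_j$, and that the variables are
binary. Then the maximum likelihood estimate in the submodel $\eta^{w_1}=0$ of $\bcal(G)$ is
not unique for some positive table. The same holds for $\bcal(G')$, where $G'$ is obtained by
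doubling $w_1$.
\end{prop}
\begin{proof}
It suffices to find witnesses when $\bar G$ is the sun. We use the same letters for nodes and
variables. In $G$ the $w$-nodes are pairwise adjacent. A set with at least two nodes is
disconnected if and only if, for some $j$, it contains $u_j$ and no $w$-nodes other than
$w_{j-1},w_j$.

We first choose signs $e_j(u)$ and a set $S$ of vectors $u=(u_1,\dots,u_k)$. If $k$ is odd, let
$e_j=u_1\cdots u_k$ for all $j$, and $S=\{u_1\cdots u_k=1\}$. If $k$ is even, put
$\sigma=u_2u_3$, $\pi=u_1u_4\cdots u_k$, $S=\{\sigma=\pi=1\}$, and
$$
e_1=\sigma\pi,\qquad e_j=\pi\ \ (j\ge4),\qquad
(e_2,e_3)=\begin{cases}(\sigma,\sigma)&\text{if }\pi=1,\\
(u_2,-u_3)&\text{if }\pi=-1.\end{cases}
$$
In both cases $e_j$ changes sign with $u_j$, all the $e_j$ equal $1$ on $S$, and their product
is $-1$ outside $S$. Put $z_1=u_3w_1$, $z_j=w_j$ for $j>1$, and $y_j=e_jz_{j-1}z_j$. Define
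\begin{equation}\label{eq.psi}
\psi=\sum_j(1-y_j)-2(1-\ind_S),\qquad \phi=\psi+\ind_S\,(w_1-u_3w_2).
\end{equation}

Each $y_j$ is $w_{j-1}w_j$ times a function of $u$ that is odd in $u_j$. The indicator $\ind_S$
is $(1+u_1\cdots u_k)/2$ or $(1+\sigma)(1+\pi)/4$. So $\psi$ lies in the span of $1$ and the
$\chi_D$, $D\in\dcal$. Every term of $\ind_Sw_1$, except the multiple of $w_1$ itself, contains
$u_1$ or $u_2$. Every term of $\ind_Su_3w_2$ contains $u_2$ or $u_3$. Thus $\phi$ lies in the
span required for $\ncal=\dcal\cup\{\{w_1\}\}$.

Outside $S$ an odd number of the $y_j$ equal $-1$. On $S$ we have
$1-y_2=|z_1-z_2|=|w_1-u_3w_2|$. Hence $\psi$ and $\phi$ are nonnegative, and both vanish on
$$
Z=\{u\in S,\ z_1=\dots=z_k\}\ \cup\ \{u\notin S,\ \text{exactly one } y_j \text{ equals } -1\}.
$$
For fixed $u$, the vectors $z$ that occur in $Z$ come in opposite pairs, and their linear span
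contains $(1,\dots,1)$. This is clear for $u\in S$. For $u\notin S$ and any $j$, there is a $z$
for which only $y_j$ equals $-1$, and after changing the sign of $z_j$ only $y_{j+1}$ does. So
the span contains every coordinate vector. We can therefore choose a function $f$, zero outside
$Z$ and odd under $z\mapsto-z$, such that
$$
2^{-k}\sum_z z_jf(u,z)=1\quad\text{for all } j \text{ and all } u .
$$

Since $f$ is odd, $\hat f(A)=0$ when $A$ has an even number of $w$-nodes. Among the sets with
one $w$-node, $\hat f$ equals $1$ on $\{u_3,w_1\}$ and on $\{w_j\}$, $j>1$, and is zero
otherwise. These sets are not in $\ncal$, and no set of $\ncal$ has more than two $w$-nodes. So
$s=f+\gamma u_3$ has the required orthogonality for every $\gamma$.

As $\phi f=0$, we have $\mathrm E(\phi s^2)=\gamma^2\mathrm E\phi$. In a pair contributing to
the sum in \eqref{eq.q}, one set has no $w$-node and must be $\{u_3\}$. The other is then
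$\{w_2\}$ or $\{w_3\}$. From \eqref{eq.psi}, $\hat\phi(\{u_3,w_2\})=-\mathrm E\ind_S$ and
$\hat\phi(\{u_3,w_3\})=0$. Thus
$$
Q=-2\gamma\,\mathrm E\ind_S-\gamma^2\,\mathrm E\phi ,
$$
which is positive for small $\gamma<0$. This proves the first statement.

Now double $w_1$ into $w',w''$, and substitute the product $w'w''$ for $w_1$ in $\phi$ and $s$.
Replacing $w_1$ by the two new nodes turns the sets of $\ncal$ into disconnected sets of $G'$,
and the other nonempty sets into connected ones. The value of $Q$ is unchanged, so we have a
witness for $\bcal(G')$.
\end{proof}

\subsection{The characterization}
We can now collect the results.

\begin{prop}\label{prop.main}
For a bi-directed graph $G$ the following statements are equivalent.
\begin{itemize}
\item[(a)] The complement of $G$ has no induced house, hole, domino or sun.
\item[(b)] For all numbers of categories and all positive tables, every solution of the convex
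program \eqref{eq.gp} has $a_V\in\bcal(G)$, and so gives a maximum likelihood estimate.
\item[(c)] For all numbers of categories, all positive tables and all $L$, the likelihood has
exactly one root in $\bcal(G,L)$.
\item[(d)] For all positive binary tables, the maximum likelihood estimate is unique in
$\bcal(G)$ and in each submodel that sets one univariate logit to zero.
\item[(e)] For all positive binary tables, the maximum likelihood estimate is unique in
$\bcal(G)$ and in $\bcal(G')$ for each $G'$ obtained by doubling one node.
\end{itemize}
\end{prop}
\begin{proof}
By Propositions~\ref{prop.gp} and~\ref{prop.root}, (a) implies (b) and (c), and clearly (c)
implies (d). The two copies of a doubled node are adjacent in the complement, and have the same
other neighbours. No house, hole, domino or sun has such a pair. So doubling preserves
admissibility, and (a) implies (e). By Propositions~\ref{prop.hhd} and~\ref{prop.sun}, each of
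(d) and (e) implies (a).

Assume (b). If $p\ne q$ were two maximum likelihood estimates, their margins would solve
\eqref{eq.gp}. By convexity so would their geometric means, although $\sqrt{pq}$ has total less
than one. So the estimate in $\bcal(G)$ is always unique, and by Proposition~\ref{prop.hhd}
there is no house, hole or domino in $\bar G$.

Suppose that $T\subseteq V$ induces a sun in $\bar G$, and use the notation of the previous
proof. For $n=\psi+\delta$ the uniform distribution is a root in $\bcal(G)$, and by
Lemma~\ref{lem.root} it is the estimate. Fix $u^*\notin S$. Let $\rho(x_T)=1$ when $u\ne u^*$.
When $u=u^*$, let $\rho=1/2$ on $Z$ and $\rho=1+2^{-k}$ outside $Z$. Given $u=u^*$ and the
values of $w_{j-1},w_j$, at least one of the $2^{k-2}$ remaining cells of $\ical_T$ lies in
$Z$, so their average of $\rho$ is at most $1+2^{-k}-2^{1-k}<1$. Every $K\in\kcal(G_T)$ is
contained in some $\{u_1,\dots,u_k,w_{j-1},w_j\}$, and thus $\mathrm E(\rho\mid x_K)\le1$. Put
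$$
a_A=\begin{cases}2^{-|A|}&\text{if } A\cap T\in\kcal(G_T),\\
2^{-|A|}\,\mathrm E(\rho\mid x_{A\cap T})&\text{otherwise.}\end{cases}
$$
In the second case $A\cap T$ is connected and lies in one component of $A$. So these tables
factorize over components, and by the last inequality they are subconsistent. Since
$a_V=2^{-d}\rho$, their objective exceeds the maximum of $l$ by
$2^d\,\mathrm E\{(\psi+\delta)\log\rho\}$. For $u=u^*$ the function $\psi$ is zero on $Z$ and
positive on the remaining cells, which exist because $k\ge3$. The excess is thus positive for
small $\delta$, contrary to (b).
\end{proof}

\section{Analysis of some examples}\label{sec.app}
The criterion is usually easy to check from the list of pairwise independencies.

\begin{example}
\citet{lmb} fit bi-directed graphs to three data sets. For the psychiatric symptoms the
complement of the graph is the path $3,1,4,2$. For the U.S. General Social Survey the
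independencies are
$$
F\ci CA,\qquad A\ci FG,\qquad G\ci JA,\qquad J\ci GS,
$$
and the complement is the path $C,F,A,G,J,S$. For the German survey it is the path $A,S,E,U$
with an isolated node. A forest contains no house, hole, domino or sun, so all three graphs are
admissible. By Proposition~\ref{prop.root}, a root is in each case a global maximum. The first
two tables have no empty cells, so their roots are unique. The second graph contains both a
4-chain and a 4-cycle, and its constraints lie in overlapping margins.
\end{example}

\begin{example}
All graphs with at most four nodes are admissible. With five nodes the only exceptions are the
5-chain and the 5-cycle. Each excluded configuration contains an induced 4-chain, and the
4-chain is its own complement. So graphs of any size without an induced 4-chain are admissible.

The complements of the domino, of the suns and of the holes with at least six nodes contain
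triangles. Hence, for a graph without triangles, the estimate in $\bcal(G)$ is unique for all
positive tables if and only if there is no induced 5-chain or 5-cycle. For a tree this means
that the diameter is at most three.
\end{example}

The last example shows that the extra models in (d) and (e) cannot be omitted.

\begin{example}\label{ex.sun}
Let $\bar G$ be a sun. Then $\bcal(G)$ consists of the distributions
$p(u_1)\cdots p(u_k)\,p(w\mid u)$ such that, for each $j$, $p(w_{j-1},w_j\mid u)$ does not
depend on $u_j$. These constraints are linear in the conditional probabilities. For a positive
table, $l$ is strictly concave in the $p(u_j)$ and $p(w\mid u)$, so there is only one root. By
Proposition~\ref{prop.sun}, uniqueness is lost when the margin of $w_1$ is fixed, or when that
node is doubled.
\end{example}

\section{Discussion}\label{sec.dis}
For an admissible graph and a positive table, the Lagrangian algorithm of \citet{lmb} and the
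iterative conditional fitting of \citet{dr08} give the same estimate whenever they converge to
a root, and restarts from other initial values are unnecessary. The program \eqref{eq.gp} is a
convex alternative, of size polynomial in the number of cells. We have not compared the methods
numerically. For any other graph, \eqref{eq.gp} still gives a lower bound for the deviance, and
a fitted distribution attaining this bound is a global maximum.

In the proof of Proposition~\ref{prop.root} the univariate logits move along a straight line.
The proof can therefore be applied to several strata at once, with the same $\tau$. It shows
that the root is also unique when the logits follow a linear regression across strata, provided
that each stratum has a positive table and its own association parameters under an admissible
graph.

Two questions are not settled here. The first concerns the single model $\bcal(G)$, with free
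logits. Propositions~\ref{prop.root} and~\ref{prop.hhd} decide uniqueness unless $\bar G$
contains a sun but no house, hole or domino. With Example~\ref{ex.sun} this covers all graphs
with at most six nodes. The same example shows that both behaviours occur in the remaining
class, and we have no criterion to separate them. The second concerns the reduced models of
\citet{lmb}, in which higher order parameters of connected sets are also set to zero. The
construction of Proposition~\ref{prop.fill} need not preserve those constraints.

\small
\begin{thebibliography}{99}
\bibitem[Aitchison and Silvey(1958)]{as}
Aitchison, J. and Silvey, S. D. (1958). Maximum-likelihood estimation of parameters subject to
restraints. \emph{Ann. Math. Statist.} \textbf{29}, 813--828.
\bibitem[Bacs\'o and Tuza(1990)]{bt}
Bacs\'o, G. and Tuza, Zs. (1990). Dominating cliques in $P_5$-free graphs.
\emph{Period. Math. Hungar.} \textbf{21}, 303--308.
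\bibitem[Barahona and Mahjoub(1986)]{bm}
Barahona, F. and Mahjoub, A. R. (1986). On the cut polytope.
\emph{Math. Programming} \textbf{36}, 157--173.
\bibitem[Bergsma(1997)]{ber}
Bergsma, W. P. (1997). \emph{Marginal models for categorical data}. Tilburg University Press.
\bibitem[Bergsma and Rudas(2002)]{br}
Bergsma, W. P. and Rudas, T. (2002). Marginal models for categorical data.
\emph{Ann. Statist.} \textbf{30}, 140--159.
\bibitem[Boege et~al.(2022)]{bps}
Boege, T., Petrovi\'c, S. and Sturmfels, B. (2022). Marginal independence models.
In \emph{Proceedings of ISSAC '22}. ACM, New York. arXiv:2112.10287.
\bibitem[Boyd and Vandenberghe(2004)]{bv}
Boyd, S. and Vandenberghe, L. (2004). \emph{Convex optimization}. Cambridge University Press.
\bibitem[Brandst\"adt et~al.(1997)]{bdn}
Brandst\"adt, A., Dragan, F. F. and Nicolai, F. (1997). Homogeneously orderable graphs.
\emph{Theoret. Comput. Sci.} \textbf{172}, 209--232.
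\bibitem[Drton and Richardson(2004)]{dr04}
Drton, M. and Richardson, T. S. (2004). Multimodality of the likelihood in the bivariate
seemingly unrelated regressions model. \emph{Biometrika} \textbf{91}, 383--392.
\bibitem[Drton and Richardson(2008)]{dr08}
Drton, M. and Richardson, T. S. (2008). Binary models for marginal independence.
\emph{J. Roy. Statist. Soc. Ser. B} \textbf{70}, 287--309. arXiv:0707.3794.
\bibitem[Lauritzen(1996)]{lau}
Lauritzen, S. L. (1996). \emph{Graphical models}. Oxford University Press.
\bibitem[Lupparelli et~al.(2008)]{lmb}
Lupparelli, M., Marchetti, G. M. and Bergsma, W. P. (2008). Parameterizations and fitting of
bi-directed graph models to categorical data. arXiv:0801.1440.
\bibitem[Mazumdar and Jefferson(1983)]{mj}
Mazumdar, M. and Jefferson, T. R. (1983). Maximum likelihood estimates for multinomial
probabilities via geometric programming. \emph{Biometrika} \textbf{70}, 257--261.
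\bibitem[Nikolopoulos and Palios(2005)]{np}
Nikolopoulos, S. D. and Palios, L. (2005). Recognizing HHDS-free graphs.
In \emph{Graph-Theoretic Concepts in Computer Science}. Springer, Berlin.
\bibitem[Vorob'ev(1962)]{vor}
Vorob'ev, N. N. (1962). Consistent families of measures and their extensions.
\emph{Theory Probab. Appl.} \textbf{7}, 147--163.
\end{thebibliography}
\end{document}
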